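# Constrained Mono-Partite Matching in a Bandit Setting: The Factor log L Comes Back

Claude

*Autonomous unpublished manuscript*

## Abstract

In rank-1 mono-partite matching, a learner repeatedly splits $2L$ players into couples, and the couple $\{i,j\}$ succeeds with probability $\theta_i\theta_j$. When every matching is allowed, Rodet and Gaudel (2022) lowered the regret after $T$ iterations from $O(\frac{L\log L}{\Delta}\log T)$ to $O(\frac{L}{\Delta}\log T)$, where $\Delta$ is the minimum gap. We determine how far such a bound extends when only a known set of matchings is admissible. First, a single budget constraint can force a regret in $\Omega(\frac{L\log L}{\Delta}\log T)$, and a compatibility graph can force $\Omega(L^2\log T)$ at constant gap. Secondly, these bounds are jointly tight: for every admissible set, we obtain a regret in $O((\frac{L\log L}{\Delta}+L^2)\log T)$. Finally, with four players per game, no power of $\log L$ suffices.

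## 1. Introduction

A platform that pairs the players of an online game rarely has a free hand. Two players may be too far apart to share a server, each game mode may come with its own pairings, or the network load of a round may be capped. Among the pairings that remain, the platform looks for the one that produces the most games, without knowing how likely each player is to show up.

This is a combinatorial semi-bandit problem whose matrix of means has rank 1. When all matchings are allowed, Sentenac et al. (2021) obtain a regret in $O(\frac{L\log L}{\Delta}\log T)$, and Rodet and Gaudel (2022) remove the factor $\log L$. The latter motivate the problem with a graph joining the players who can face each other, but their theorems concern the complete graph. Since the model has only $2L$ unknowns whatever the constraints, one may expect their linear bound to hold in general. We show that it does not. For large $L$ and $\Delta\le 1/4$, the best possible worst-case coefficient of $\log T$ is
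$$\Theta\left(\frac{L\log L}{\Delta}+L^2\right).$$

For the lower bound, we place the players on a hypercube and build about $\log L$ nearly optimal matchings. Each of them becomes optimal after a small change of $\theta$ that none of the others can detect, so each must be explored separately. The term $L^2$ comes from a second example, in which most players are rarely available.

For the upper bound, we prove that no admissible set is harder than these two examples, up to a constant factor. To our knowledge, earlier guarantees for general admissible sets, and even for general graphs, are of order at least $\frac{L^2}{\Delta}\log T$ in the worst case.

Section 2 defines the problem and Section 3 reviews earlier work. Section 4 develops the tools for both bounds, and Section 5 presents the algorithm. Section 6 states and proves the theorems, including the lower bound for four-player games.

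## 2. Setting

We write $[n]=\{1,\dots,n\}$, use natural logarithms, and set $0/0=0$. A *matching* is a partition of the $2L$ players into $L$ couples. An instance is a pair $(\mathcal A,\theta)$, where $\mathcal A$ is a known set of *admissible* matchings and $\theta\in[0,1]^{2L}$ is unknown. The mean of a couple $e$ is $\rho_e(\theta)=\prod_{i\in e}\theta_i$. We denote by $E$ the set of couples used by $\mathcal A$, so that $|E|<2L^2$, and we set $\rho_{\min}=\min_{e\in E}\rho_e(\theta)$.

At each iteration, the algorithm plays some $a\in\mathcal A$ and observes an independent Bernoulli variable of mean $\rho_e(\theta)$ for each $e\in a$. Let
$$\mu_a(\theta)=\sum_{e\in a}\rho_e(\theta),\qquad \mu^*=\max_{a\in\mathcal A}\mu_a(\theta),\qquad \Delta_a=\mu^*-\mu_a(\theta).$$
We assume that some gap $\Delta_a$ is positive, and $\Delta$ is the smallest positive gap. If $N_a(T)$ counts the plays of $a$ up to iteration $T$, the regret is
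$$R(T)=\sum_{a\in\mathcal A}\Delta_a\,\mathbb E[N_a(T)].$$

An algorithm is *uniformly good* on $\mathcal A$ if $R(T)=o(T^\alpha)$ for every $\theta$ and every $\alpha>0$. The *regret constant* $C(\mathcal A,\theta)$ is the infimum of $\liminf_{T\to\infty}R(T)/\log T$ over uniformly good algorithms.

Two kinds of admissible sets are of particular interest.

- A *graph set* consists of all perfect matchings of a compatibility graph.
- A *budget set* consists of all matchings $a$ with $\sum_{e\in a}\ell_e\le B$, for known loads $\ell_e\ge0$ and a known budget $B$.

The definitions extend to games of $q$ players. There are then $qL$ players, and a matching is a partition into $L$ games $e$ of size $q$. Unless stated otherwise, $q=2$.

## 3. Related Work

Generic semi-bandit algorithms accept any admissible set (Combes et al., 2015). With independent rewards they reach a regret in $O(\frac{|E|\log^2L}{\Delta}\log T)$ (Degenne and Perchet, 2016). They learn each couple separately, which explains the factor $|E|$.

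Rank-1 structure has been used to select a single couple (Katariya et al., 2017; Trinh et al., 2020) and a full matching (Sentenac et al., 2021). Tang et al. (2026) treat low-rank bipartite matching through matrix completion. The closest work is that of Rodet and Gaudel (2022), who adapt the unimodal algorithm GRAB (Gauthier et al., 2021). Their linear bound rests on an exchange property: once its couples are sorted by mean, a suboptimal matching is improved by a swap between two consecutive couples. Constraints may forbid that swap, and our results measure what is then lost.

Our lower bounds use the change of measure of Graves and Lai (1997). Our algorithm follows the pattern of estimating, testing and exploiting found in that paper and in Dong and Ma (2023). The contribution lies in the hard instances and in the bound on the cost of the test.

### 3.1. Locally Decodable Codes

A game gives information on the sum of $\log\theta_i$ over its players. A matching therefore acts like the decoder of a linear code that reads $q$ symbols at a time, and we borrow three ideas from that field.

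The hypercube is the Hadamard code. Our four-player example adapts the matching-vector codes of Efremenko (2012), which rest on the set systems of Grolmusz (2000). Finally, two-query linear codes must have exponential length (Goldreich et al., 2006; Dvir and Shpilka, 2007), and our upper bound needs a robust form of this fact. Briët et al. (2014) introduced such forms and conjectured one of the strength we need. Their theorems do not cover our use, so we prove the required inequality in Lemma 2.

## 4. Methodology

### 4.1. Matchings That Must Be Explored Separately

This subsection applies to any $q\ge2$. For a function $v$ on the players, let $v(e)=\sum_{i\in e}v(i)$.

A *$K$-system* consists of matchings $a_0,\dots,a_K$ and functions $v^1,\dots,v^K$ from the players to $[-1,1]$ such that
$$v^k(e)=0\quad\text{for all }e\in a_l\text{ with }l\ne k.$$
Multiplying each $\theta_i$ by $\exp(t\,v^k(i))$ thus leaves unchanged the feedback of every $a_l$ other than $a_k$.

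A vector $\theta^0$ with entries in $[1/5,4/5]$ is *$\kappa$-critical* for the system if
$$\mu_{a_0}(\theta^0)=\dots=\mu_{a_K}(\theta^0)\qquad\text{and}\qquad \sum_{e\in a_k}\rho_e(\theta^0)v^k(e)\ge\kappa L\quad\text{for all }k\in[K].$$

Taking a disjoint union of copies preserves both notions, the new $a_k$ being the union of the copies of $a_k$. We may also *pad* a system with new games that belong to every $a_k$ and whose players have $v^k=0$ and $\theta^0=1/2$. If padding multiplies $L$ by at most $m$, a $\kappa$-critical vector becomes $(\kappa/m)$-critical.

**Lemma 1 (existence of a critical vector).** *Consider a $K$-system whose players form parts $V_1,\dots,V_q$, every game having one player in each part. Suppose that, for each $k\in[K]$, $v^k(e)\in\{-1,0,1\}$ on $a_k$, with a nonzero value on at least half of its games. Then the union of $4^{q-1}$ copies has an $8^{-q}$-critical vector with entries in $[1/4,3/4]$.*

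*Proof.* Index the copies by the vectors $\tau\in\mathbb Z_4^q$ with $\sum_p\tau_p=-1$, and let $\bar v=\sum_kv^k$. For the player $i\in V_p$ of copy $\tau$, set
$$\theta^0_{i,\tau}=\frac12+\frac14\cos\left(\frac\pi2\big(\bar v(i)+\tau_p\big)\right).\tag{1}$$

Fix a game $e=\{i_1,\dots,i_q\}$ with $i_p\in V_p$. Its mean in copy $\tau$ is $\prod_p(\frac12+\frac18\zeta_p+\frac18\zeta_p^{-1})$, where $\zeta_p=\exp(\mathrm i\frac\pi2(\bar v(i_p)+\tau_p))$. Expand this product into monomials $\prod_p\zeta_p^{\sigma_p}$ with $\sigma\in\{-1,0,1\}^q$, and average over $\tau$. The coordinates $\tau_1,\dots,\tau_{q-1}$ are independent and uniform, so a monomial survives only if all $\sigma_p$ are congruent modulo 4, hence equal. The average mean of $e$ is therefore
$$2^{-q}+2\cdot8^{-q}\sin\left(\tfrac\pi2\bar v(e)\right).$$
This equals $2^{-q}$ on $a_0$, and $2^{-q}+2\cdot8^{-q}v^k(e)$ on $a_k$.

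Both $a_0$ and $a_k$ partition the players, so $\sum_{e\in a_k}v^k(e)=\sum_{e\in a_0}v^k(e)=0$. In the union of the copies, each matching of the system thus has expected reward $2^{-q}L$, and
$$\sum_{e\in a_k}\rho_e(\theta^0)v^k(e)=2\cdot8^{-q}\sum_{e\in a_k}v^k(e)^2\ge8^{-q}L.\qquad\square$$

### 4.2. The Cost of Exploring All Matchings

We return to $q=2$ and set $\Lambda=4L\log(4L)$.

**Lemma 2 (robust isoperimetric inequality).** *Let $y_1,\dots,y_n$ be points of a product of $K$ finite-dimensional Euclidean spaces, and let $y_i^k$ be the $k$-th component of $y_i$. If each of $M_1,\dots,M_K$ is a set of disjoint pairs of $[n]$, then*
$$\sum_{k=1}^K\sum_{\{i,j\}\in M_k}\frac{\|y_i^k-y_j^k\|^2}{\|y_i-y_j\|^2}\le n\log n.$$

*Proof.* Let $Y=y_J$ with $J$ uniform on $[n]$, and let $Z_s=\sqrt s\,Y+G$ with $G$ an independent standard Gaussian vector. Write $m_s(z)=\mathbb E[Y\mid Z_s=z]$. Guo et al. (2005, Theorem 2) prove that, for any $Y$ with a finite second moment, the mutual information satisfies
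$$\frac{d}{ds}I(Y;Z_s)=\frac12\,\mathbb E\|Y-m_s(Z_s)\|^2.$$
Let $p_{s,i}$ be the density of $Z_s$ given $J=i$, and define
$$b_{k,i}=\int_0^\infty\!\!\int p_{s,i}(z)\,\|y_i^k-m_s^k(z)\|^2\,dz\,ds.$$
Since $I(Y;Z_s)\le\log n$, integrating the identity gives $\sum_{k,i}b_{k,i}\le2n\log n$.

Fix $i,j$ with $d=\|y_i-y_j\|>0$. For all $p,p'>0$ and all vectors $y,y',m$,
$$p\|y-m\|^2+p'\|y'-m\|^2\ge\frac{pp'}{p+p'}\|y-y'\|^2.$$
Moreover, by Cauchy–Schwarz,
$$\int\frac{p_{s,i}\,p_{s,j}}{p_{s,i}+p_{s,j}}\ge\frac12\left(\int\sqrt{p_{s,i}\,p_{s,j}}\right)^2=\frac12\exp(-sd^2/4).$$
Integrating over $s$ yields $b_{k,i}+b_{k,j}\ge2\|y_i^k-y_j^k\|^2/d^2$. Sum this over $k$ and $\{i,j\}\in M_k$. Each $b_{k,i}$ appears at most once, which proves the lemma. $\square$

The next lemma plays the role that the theorem of Kiefer and Wolfowitz (1960) plays for linear bandits. For $x\in(0,\infty)^{2L}$ and $e=\{i,j\}$, let
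$$\psi_e(x)=\frac{|x_ix_j-1|}{x_ix_j+1}.$$

**Lemma 3 (experimental design on matchings).** *Let $\mathcal B$ be a nonempty set of matchings, let $g_a\ge g>0$ for $a\in\mathcal B$, and let $w_e\in[0,1]$ for each couple $e$. There is $\eta\in\mathbb R_+^{\mathcal B}$ with $\sum_a\eta_ag_a=\Lambda/g$ such that, for all $a\in\mathcal B$ and all $x$,*
$$\frac1{g_a^2}\Big(\sum_{e\in a}w_e\psi_e(x)\Big)^2\le\sum_{b\in\mathcal B}\eta_b\sum_{e\in b}w_e\psi_e(x)^2.\tag{2}$$

*Proof.* The vectors $\eta\ge0$ with $\sum_a\eta_ag_a=\Lambda/g$ form a compact simplex, and each constraint (2) is affine in $\eta$. By compactness, it suffices to satisfy finitely many constraints $(a_k,x^k)_{k\in[K]}$. By the minimax theorem, it then suffices to satisfy their average under an arbitrary probability vector $\pi$.

Let
$$D_e=\sum_k\pi_k\psi_e(x^k)^2,\qquad m=\max_{b\in\mathcal B}\frac1{g_b}\sum_{e\in b}w_eD_e.$$
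If $\eta$ is concentrated on a maximizing $b$, the average right-hand side equals $\Lambda m/g$. By Cauchy–Schwarz, the average left-hand side is at most
$$\sum_k\frac{\sum_{e\in a_k}w_eD_e}{g_{a_k}^2}\sum_{e\in a_k}\frac{w_e\pi_k\psi_e(x^k)^2}{D_e}\le\frac mg\sum_k\sum_{e\in a_k}\frac{\pi_k\psi_e(x^k)^2}{D_e}.$$
It remains to bound the last double sum by $\Lambda$.

For $\xi>0$, define $F_\xi\in L^2(0,\infty)$ by $F_\xi(t)=\xi\sqrt{2t}\exp(-\xi t)$. Then $\langle F_\xi,F_\zeta\rangle=2\xi\zeta/(\xi+\zeta)^2$, so that
$$\|F_\xi-F_\zeta\|=\frac{|\xi-\zeta|}{\xi+\zeta}\qquad\text{and}\qquad\psi_{\{i,j\}}(x)=\|F_{x_i}-F_{1/x_j}\|.$$
Associate two points with each player $i$:
$$y_{i,+}=\big(\sqrt{\pi_k}\,F_{x_i^k}\big)_{k\in[K]},\qquad y_{i,-}=\big(\sqrt{\pi_k}\,F_{1/x_i^k}\big)_{k\in[K]}.$$
Their components lie in finite-dimensional subspaces. For $e=\{i,j\}$, the squared distance between $y_{i,+}$ and $y_{j,-}$ is $D_e$, and the $k$-th component contributes $\pi_k\psi_e(x^k)^2$ to it. Apply Lemma 2 to these $4L$ points, with $M_k$ pairing $(i,+)$ and $(j,-)$ whenever $\{i,j\}\in a_k$ and $i<j$. This gives the bound $\Lambda$. $\square$

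For parameter vectors $\theta,\lambda$ and an *allocation* $\eta\in\mathbb R_+^{\mathcal B}$, define
$$h_e(\theta,\lambda)=\left(\sqrt{\rho_e(\theta)}-\sqrt{\rho_e(\lambda)}\right)^2,\qquad d_\eta(\theta,\lambda)^2=\sum_{a\in\mathcal B}\eta_a\sum_{e\in a}h_e(\theta,\lambda).$$
The function $d_\eta$ satisfies the triangle inequality.

Let $\mathcal B\subseteq\mathcal A$ contain only matchings that are suboptimal under $\theta$. We call $\eta$ *sufficient* for $(\theta,\mathcal B)$ if, for all $\lambda\in[0,1]^{2L}$ and $a\in\mathcal B$,
$$d_\eta(\theta,\lambda)\le1\quad\Longrightarrow\quad\mu_a(\lambda)\le\mu_a(\theta)+\Delta_a/2.$$
Its *cost* is $\sum_a\eta_a\Delta_a$. Finally, let
$$\Phi(g,p)=\min\left\{\frac{128\Lambda}{g}+8|E|,\ \frac{32\Lambda}{p\,g}\right\},$$
where the second term is infinite if $p=0$.

**Lemma 4 (a cheap sufficient allocation).** *If $\Delta_a\ge g>0$ on $\mathcal B$, some sufficient allocation for $(\theta,\mathcal B)$ has cost at most $\Phi(g,\rho_{\min})$.*

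*Proof.* We may assume that $\mathcal B$ is nonempty. Write $\rho_e=\rho_e(\theta)$, $\rho_e'=\rho_e(\lambda)$ and $\psi_e=|\rho'_e-\rho_e|/(\rho'_e+\rho_e)$, and omit the arguments $(\theta,\lambda)$ of $h_e$ and $d_\eta$.

If $\lambda$ is positive, take $x_i=\lambda_i/\theta_i$, with $x_i=1$ when $\theta_i=0$. Then $\psi_e=\psi_e(x)$ whenever $\rho_e>0$. For weights that vanish where $\rho_e=0$, inequality (2) therefore holds with $\psi_e$ in place of $\psi_e(x)$. By continuity, this extends to all $\lambda\in[0,1]^{2L}$.

Since $(\sqrt{\rho_e}+\sqrt{\rho'_e})^2\le2(\rho_e+\rho'_e)$, we have
$$\rho_e\psi_e^2\le(\rho_e+\rho'_e)\psi_e^2=|\rho'_e-\rho_e|\,\psi_e\le2h_e.\tag{3}$$
Since $\rho_e+\rho'_e\le2\rho_e+|\rho'_e-\rho_e|$, it follows that
$$|\rho'_e-\rho_e|=(\rho_e+\rho'_e)\psi_e\le2\rho_e\psi_e+2h_e.\tag{4}$$

Let $\eta^1$ be given by Lemma 3 with $w_e=\rho_e$ and $g_a=\Delta_a$. By (2) and (3), $\sum_{e\in a}\rho_e\psi_e\le\sqrt2\,\Delta_a\,d_{\eta^1}$ for all $a\in\mathcal B$.

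To build $\eta^2$, choose for each couple $e$ used by $\mathcal B$ a matching $b(e)\in\mathcal B$ of smallest gap containing it, and add mass $1/\Delta_{b(e)}$ to $b(e)$. The cost is at most $|E|$, and $\sum_{e\in a}h_e\le\Delta_a\,d_{\eta^2}^2$ for all $a\in\mathcal B$. By (4),
$$\mu_a(\lambda)-\mu_a(\theta)\le\Delta_a\big(2\sqrt2\,d_{\eta^1}+2d_{\eta^2}^2\big).$$
Hence $128\eta^1+8\eta^2$ is sufficient, which gives the first term of $\Phi$.

If $\rho_{\min}>0$, let $\eta^3$ be given by Lemma 3 with $w_e=1$ and $g_a=\Delta_a$. We have $|\rho'_e-\rho_e|\le2\psi_e$, and $\psi_e^2\le2h_e/\rho_{\min}$ by (3). Therefore
$$\mu_a(\lambda)-\mu_a(\theta)\le2\Delta_a\sqrt{2/\rho_{\min}}\;d_{\eta^3},$$
and $(32/\rho_{\min})\eta^3$ is sufficient. $\square$

## 5. Estimate–Certify–Exploit Algorithm

The algorithm runs in epochs $r=1,2,\dots$, each using fresh samples. Let $\beta_r=2^{r+1}+3|E|$ and $H_r=\lceil\exp(2^r)\rceil$.

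**Algorithm 1 (epoch $r$).**

1. **Estimate.** For each $e\in E$, play a fixed admissible matching containing $e$ for $r^4$ iterations, and let $\bar\rho_e$ be the empirical mean of $e$ over those plays. Choose $\tilde\theta\in[0,1]^{2L}$ minimizing $\max_{e\in E}|\rho_e(\tilde\theta)-\bar\rho_e|$. Let $\tilde\Delta_a$ be the gaps under $\tilde\theta$, let the *leader* $\tilde a$ be an optimal matching under $\tilde\theta$, and set $\mathcal B=\{a\in\mathcal A:\tilde\Delta_a>1/r\}$.

2. **Certify.** Let $\eta$ be the allocation of Lemma 4 for $(\tilde\theta,\mathcal B)$, with $g=\min_{a\in\mathcal B}\tilde\Delta_a$. Play each $a\in\mathcal B$ for $\lceil16\beta_r\eta_a\rceil$ iterations, and the leader for $r\beta_r$ iterations. From the counts $n_e$ and empirical means $\hat\rho_e$ of this step alone, form
$$\mathcal C=\Big\{\lambda\in[0,1]^{2L}:\sum_{e:\,n_e>0}n_e\big(\sqrt{\hat\rho_e}-\sqrt{\rho_e(\lambda)}\big)^2\le\beta_r\Big\}.$$

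3. **Exploit.** Let $\mathcal S$ contain the leader and every admissible matching that is optimal for some $\lambda\in\mathcal C$. Run UCB1 on $\mathcal S$ for $H_r$ iterations, with total rewards divided by $L$.

We only use the fact that UCB1 has expected regret $O(\log H)$ after $H$ plays of a fixed finite bandit with rewards in $[0,1]$ (Auer et al., 2002).

**Remark 1 (assumptions).** The algorithm needs neither $T$ nor $\Delta$. Ties, zero parameters and multiple optimal matchings are allowed.

**Remark 2 (algorithmic complexity).** The purpose of Algorithm 1 is to show that the lower bounds are attained. We do not claim that it runs in polynomial time.

## 6. Theoretical Analysis

We first state the four theorems. In their statements, $c>0$ and $L_0$ are absolute constants.

**Theorem 1 (the factor $\log L$ is necessary).** *For all $L\ge L_0$ and $0<\Delta\le1/4$, some instance with minimum gap $\Delta$ and $\theta\in[1/10,9/10]^{2L}$ satisfies*
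$$C(\mathcal A,\theta)\ge c\,\frac{L\log L}{\Delta}.$$
*If $\Delta$ is below a positive threshold depending on $L$, then $\mathcal A$ can be taken to be a budget set.*

**Theorem 2 (lower bound for compatibility graphs).** *For all $L\ge L_0$ and $0<\Delta\le1/4$, some instance with a bipartite graph set, positive parameters and minimum gap $\Delta$ satisfies*
$$C(\mathcal A,\theta)\ge c\left(\frac L\Delta+L^2\right).$$

**Theorem 3 (upper bound for every admissible set).** *On every instance, Algorithm 1 satisfies*
$$R(T)\le1024\,\Phi(\Delta,\rho_{\min})\log T+O\big((\log\log T)^5\big),$$
*where the constant in the remainder depends on the instance.*

Together, these theorems show that for $L\ge L_0$ and $\Delta\le1/4$, the supremum of $C(\mathcal A,\theta)$ over instances with minimum gap $\Delta$ is $\Theta(\frac{L\log L}\Delta+L^2)$. Over instances whose parameters are all at least $1/10$, it is $\Theta(\frac{L\log L}\Delta)$.

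**Theorem 4 (four-player games).** *Let $q=4$. For all $L\ge L_0$ and $0<\Delta\le1/4$, some instance with minimum gap $\Delta$ and parameters in $[1/10,9/10]$ satisfies*
$$C(\mathcal A,\theta)\ge\frac L\Delta\exp\left(c\,\frac{(\log\log L)^2}{\log\log\log L}\right).$$
*The last factor grows faster than every power of $\log L$.*

The lower bounds rely on two lemmas, the first of which is standard (Graves and Lai, 1997; Garivier et al., 2019). Let $\mathrm{kl}$ be the Bernoulli Kullback–Leibler divergence, and let $\mathrm{KL}_a(\theta,\lambda)=\sum_{e\in a}\mathrm{kl}(\rho_e(\theta),\rho_e(\lambda))$.

**Lemma 5 (change of measure).** *Let $\theta$ and $\lambda$ have entries in $(0,1)$. Suppose that $a^*$ is the unique optimum under $\theta$ and is suboptimal under $\lambda$. Every uniformly good algorithm satisfies*
$$\liminf_{T\to\infty}\frac1{\log T}\sum_a\mathbb E_\theta[N_a(T)]\,\mathrm{KL}_a(\theta,\lambda)\ge1.$$

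*Proof.* By the chain rule and data processing, the sum is at least $\mathrm{kl}(p,p')\ge p\log(1/p')-\log2$, where $p=\mathbb E_\theta[N_{a^*}(T)]/T$ and $p'=\mathbb E_\lambda[N_{a^*}(T)]/T$. Here $p\to1$ and $p'=o(T^{\alpha-1})$ for every $\alpha>0$. $\square$

**Lemma 6 (from a system to a regret bound).** *For all $q\ge2$ and $\kappa>0$ there is $c_1>0$ with the following property. Let $\theta^0$ be $\kappa$-critical for a $K$-system with $K\ge1$, and let $\mu^0=\mu_{a_0}(\theta^0)$. Suppose that $\mathcal A$ contains $a_0,\dots,a_K$, and that its other members satisfy $\mu_a(\theta^0)\le\mu^0-\gamma$, where $0<\gamma\le L$. Then, for every $0<\Delta\le c_1\gamma/K$, some $\theta$ with entries in $[1/10,9/10]$ has minimum gap $\Delta$ and*
$$C(\mathcal A,\theta)\ge c_1KL/\Delta.$$

*Proof.* Let $\varepsilon=2\Delta/(\kappa L)$, so that $K\varepsilon\le2c_1\gamma/(\kappa L)$. For $c_1$ small enough,
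$$K\varepsilon\le\tfrac1{10},\qquad q^2\varepsilon\le\tfrac\kappa2,\qquad qLK\varepsilon\le\tfrac\gamma2,\qquad K\Delta\le\tfrac\gamma2.$$
For $t\in[-\varepsilon,\varepsilon]^K$, define $\theta_i^t=\theta_i^0\exp(\sum_kt_kv^k(i))$. These numbers lie in $[1/10,9/10]$. Since $|p-p'|\le|\log p-\log p'|$ on $(0,1]$,
$$|\rho_e(\theta^t)-\rho_e(\theta^{t'})|\le q\|t-t'\|_1.\tag{5}$$

By the definition of a system, $\mu_{a_0}(\theta^t)=\mu^0$ and $\mu_{a_k}(\theta^t)=f_k(t_k)$, where
$$f_k(s)=\sum_{e\in a_k}\rho_e(\theta^0)\exp(s\,v^k(e)).$$
We have $f_k'(0)\ge\kappa L$, and $|f_k''|\le q^2L$ on $[-\varepsilon,\varepsilon]$. Thus $f_k'\ge\kappa L/2$ on this interval. It follows that $f_k(\varepsilon)>\mu^0$ and that $f_k(t_k)=\mu^0-\Delta$ for some $t_k\in[-\varepsilon,0)$.

Take $\theta=\theta^t$ with these values $t_k$. Then $a_0$ is the unique optimum and $a_1,\dots,a_K$ have gap $\Delta$. By (5), all other admissible matchings have gap at least $\gamma/2\ge K\Delta$. If $N'(T)$ counts the plays of these other matchings, then
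$$R(T)\ge\Delta\sum_{k=1}^K\mathbb E[N_{a_k}(T)+N'(T)].\tag{6}$$

Let $\lambda^k$ be obtained from $\theta$ by replacing $t_k$ with $\varepsilon$. Under $\lambda^k$ the matching $a_0$ is suboptimal, and $\mathrm{KL}_{a_l}(\theta,\lambda^k)=0$ for $l\ne k$. For any matching $a$, inequality (5) and the bound $\mathrm{kl}(p,p')\le(p-p')^2/(p'(1-p'))$ give
$$\mathrm{KL}_a(\theta,\lambda^k)\le10^{q+1}L(2q\varepsilon)^2=\frac{16q^2\,10^{q+1}}{\kappa^2}\cdot\frac{\Delta^2}{L}\le\frac{\Delta^2}{c_1L},$$
after decreasing $c_1$ if needed. Lemma 5 yields $\liminf\mathbb E[N_{a_k}(T)+N'(T)]/\log T\ge c_1L/\Delta^2$ for each $k$, and (6) concludes. $\square$

### Proof of Theorem 1

*The hypercube.* Take two players $z^+$ and $z^-$ for each $z\in\{0,1\}^K$. Let $a_0$ pair $z^+$ with $z^-$. Let $a_k$ pair $z^+$ with $y^-$, where $y$ is $z$ with its $k$-th bit flipped. Set $v^k(z^\pm)=\pm z_k$. Then $v^k(e)=\pm1$ on $a_k$, and $v^k(e)=0$ on the other matchings. Lemma 1, with the players $z^+$ in $V_1$, gives a system with $4\cdot2^K$ couples and a $\frac1{64}$-critical vector. We call it a *block*.

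Let $K$ be the largest integer with $4(K+2)2^K\le L$, so that $K=\Theta(\log L)$. Take $K+2$ disjoint blocks and pad to $L$ couples. Padding multiplies the size by at most 3, so we obtain a $\frac1{192}$-critical vector $\theta^0$ with entries in $[1/4,3/4]$. Apply Lemma 6 with $\mathcal A=\{a_0,\dots,a_K\}$ and $\gamma=L$. For large $L$, this covers every $\Delta\le1/4$ and proves the first claim.

*One budget constraint.* Let $\Gamma$ be the bipartite graph $a_0\cup\dots\cup a_K$. We perturb $\theta^0$ so that $a_0,\dots,a_K$ remain tied while no other perfect matching of $\Gamma$ ties with them.

Write a parameter vector as $(u,w)$ according to the two sides of $\Gamma$, with $\theta^0=(u^0,w^0)$. For a perfect matching $a$ of $\Gamma$ and a player $i$ of the first side, let $a(i)$ be the partner of $i$, and let $w^a_i=w_{a(i)}$. Then $\mu_a=\langle u,w^a\rangle$.

Let $b\notin\{a_0,\dots,a_K\}$ be a perfect matching of $\Gamma$. We claim that $w^{a_0},\dots,w^{a_K},w^b$ are linearly independent for almost every $w$.

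Each first-side player $i$ of a block has a unique *colour* $k$ such that $b(i)=a_k(i)$. The colouring is not constant, so two players in different blocks have different colours. We can therefore pick players $i_0,\dots,i_K,i'$ in distinct blocks such that $i'$ has some colour $m$ and $i_m$ does not have colour $m$. Let $w$ be the indicator vector of
$$\{a_0(i_0),\dots,a_K(i_K),a_m(i')\}.$$
In the matrix with columns $w^{a_0},\dots,w^{a_K},w^b$, the first $K+1$ entries of row $i_k$ form the unit vector $\mathbf e_k$. Row $i_m$ is $(\mathbf e_m,0)$, and row $i'$ is $(\mathbf e_m,1)$. These $K+2$ rows are independent. The corresponding minor is thus a nonzero polynomial in $w$, which proves the claim.

Now consider the subspace
$$U_w=\{u:\langle u,w^{a_k}-w^{a_0}\rangle=0\text{ for all }k\in[K]\}.$$
At $w=w^0$, the $K$ vectors $w^{a_k}-w^{a_0}$ are independent. Indeed, by (1), their entries at the player $z^+$ of the copy with $\tau_2\equiv\sum_jz_j-1$ are $(2z_k-1)/4$, and these are independent functions of $z$. The orthogonal projection onto $U_w$ is therefore continuous at $w^0$. Since $u^0\in U_{w^0}$, the distance from $u^0$ to $U_w$ tends to 0 as $w\to w^0$.

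Choose $w$ close to $w^0$ such that the claim holds for every $b$. Each equation $\mu_b=\mu_{a_0}$ then defines a proper subspace of $U_w$. Choose $u\in U_w$ close to $u^0$ and outside these finitely many subspaces. The vector $\theta^1=(u,w)$ is $\frac1{200}$-critical. Among the perfect matchings of $\Gamma$, exactly $a_0,\dots,a_K$ have expected reward $B:=\mu_{a_0}(\theta^1)$.

Set $\ell_e=\rho_e(\theta^1)$ on $\Gamma$ and $\ell_e=B+1$ elsewhere. The budget set with budget $B$ contains $a_0,\dots,a_K$. Its other members satisfy $\mu_a(\theta^1)\le B-\gamma$ for some $\gamma\in(0,L]$. Lemma 6 proves the second claim for every $\Delta\le c_1\gamma/K$. $\square$

### Proof of Theorem 2

We give one instance for each term. The harder of the two proves the theorem.

*The term $L/\Delta$.* Suppose that $L$ is even, and take players $z^\pm$ for $z\in\mathbb Z_L$. Let $a_0$ pair $z^+$ with $z^-$, and let $a_1$ pair $z^+$ with $(z+1)^-$. Their union is a cycle, which has no other perfect matching. Let $v^1(z^\pm)=\pm1$ for odd $z$, and $0$ for even $z$. Set $\theta^0_{z^-}=1/2$, and let $\theta^0_{z^+}$ be $3/4$ for odd $z$ and $1/4$ for even $z$. This vector is $\frac18$-critical, so Lemma 6 applies with $K=1$ and $\gamma=L$. For odd $L$, pad with one isolated couple.

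*The term $L^2$.* Let $X$ and $Y$ be disjoint sets of sizes $\lfloor(L-1)/2\rfloor$ and $\lceil(L-1)/2\rceil$. Take players $z^\pm$ for $z\in\{s\}\cup X\cup Y$, where $s$ is an additional element. The graph contains all couples $\{z^+,z^-\}$, which form a matching $a^*$, together with
$$\{s^+,x^-\},\qquad\{x^+,y^-\},\qquad\{y^+,s^-\}\qquad(x\in X,\ y\in Y).$$
A perfect matching corresponds to a permutation whose nontrivial cycles all pass through $s$. Apart from $a^*$, there is thus exactly one perfect matching $a_{xy}$ for each cycle $s\to x\to y\to s$.

Give $s^+$ and $s^-$ the parameter $\sqrt\Delta+\varepsilon$, and give all other players the parameter $\varepsilon>0$. Every $a_{xy}$ then has gap $\Delta$. Define $\lambda^{xy}$ by changing the parameters of $x^+$ and $y^-$ to $\sqrt{2\Delta}$, and those of $x^-$ and $y^+$ to $\varepsilon^2/\sqrt{2\Delta}$. The feedback of $a^*$ is unchanged. Its expected reward tends to $\Delta$ as $\varepsilon\to0$, while $\mu_{a_{xy}}(\lambda^{xy})\ge2\Delta$. Hence $a^*$ is suboptimal under $\lambda^{xy}$ for small $\varepsilon$.

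As $\varepsilon\to0$, the divergence on the couple $\{x^+,y^-\}$ tends to $-\log(1-2\Delta)<3\Delta$. On every other couple whose mean changes, the two means have orders $\varepsilon$ and $\varepsilon^2$, so the divergence tends to 0. For small $\varepsilon$, every $a\ne a^*$ therefore satisfies
$$\sum_{x,y}\mathrm{KL}_a(\theta,\lambda^{xy})\le3\Delta.$$
Summing Lemma 5 over $(x,y)$ gives $C(\mathcal A,\theta)\ge|X||Y|/3$. $\square$

### Proof of Theorem 3

Write $\Phi=\Phi(\Delta,\rho_{\min})$. The constants in $O(\cdot)$, and the meaning of "large $r$", may depend on the instance.

*Estimation.* Let $G_r$ be the event $\max_e|\bar\rho_e-\rho_e(\theta)|\le1/(4Lr)$. By Hoeffding's inequality,
$$\mathbb P(G_r^c)\le2|E|\exp\big(-r^2/(8L^2)\big).$$
On $G_r$, we have $|\rho_e(\tilde\theta)-\rho_e(\theta)|\le1/(2Lr)$ for all $e\in E$, and hence $|\tilde\Delta_a-\Delta_a|\le1/r$.

Suppose that $G_r$ holds and $r$ is large. Then $\mathcal B$ is exactly the set of suboptimal matchings, and the leader is optimal. Moreover, $\tilde\Delta_a\ge\Delta_a/2$ and $\min_e\rho_e(\tilde\theta)\ge\rho_{\min}/2$. Lemma 4 gives
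$$\sum_a\eta_a\Delta_a\le2\Phi(\Delta/2,\rho_{\min}/2)\le8\Phi.\tag{7}$$
In particular, $\sum_a\eta_a\le8\Phi/\Delta$. Since $h_e(\theta,\tilde\theta)\le1/(2Lr)$, we also have $d_\eta(\theta,\tilde\theta)\le1/2$ for large $r$.

*Coverage.* Given Step 1, the counts $n_e$ are fixed and the variables $W_e=n_e(\sqrt{\hat\rho_e}-\sqrt{\rho_e(\theta)})^2$ are independent. Chernoff's bound and the inequality $\mathrm{kl}(p,p')\ge(\sqrt p-\sqrt{p'})^2$ give $\mathbb P(W_e>x)\le2\exp(-x)$. Thus $\mathbb E\exp(W_e/2)\le3$, and
$$\mathbb P(\theta\notin\mathcal C)\le3^{|E|}\exp(-\beta_r/2)\le\exp(-2^r).\tag{8}$$

*Certification.* Suppose that $r$ is large, $G_r$ holds and $\theta\in\mathcal C$. For every $\lambda\in\mathcal C$, the triangle inequality gives $\sum_en_eh_e(\theta,\lambda)\le4\beta_r$. In view of the plays of Step 2,
$$d_\eta(\theta,\lambda)\le\frac12\qquad\text{and}\qquad\sum_{e\in\tilde a}h_e(\theta,\lambda)\le\frac4r.$$
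The first inequality gives $d_\eta(\tilde\theta,\lambda)\le1$. Since $\eta$ is sufficient for $(\tilde\theta,\mathcal B)$, every $a\in\mathcal B$ satisfies
$$\mu_a(\lambda)\le\mu_{\tilde a}(\tilde\theta)-\frac{\tilde\Delta_a}2\le\mu^*+\frac1{2r}-\frac\Delta4.$$
The second inequality, with $|\rho_e(\theta)-\rho_e(\lambda)|\le2\sqrt{h_e(\theta,\lambda)}$ and Cauchy–Schwarz, gives $\mu_{\tilde a}(\lambda)\ge\mu^*-4\sqrt{L/r}$. For large $r$, no member of $\mathcal B$ is therefore optimal under any $\lambda\in\mathcal C$. Hence $\mathcal S$ contains only optimal matchings.

*Regret of an epoch.* Let $r$ be large. Step 1 costs $O(r^4)$.

On $G_r$, inequality (7) bounds the regret of Step 2 by $128\Phi\beta_r+L|\mathcal A|$. In all cases $\tilde\Delta_a>1/r$ on $\mathcal B$, so $\sum_a\eta_a\le r(128\Lambda r+8|E|)$ and Step 2 lasts $O(r^22^r)$ iterations. The event $G_r^c$ thus contributes $O(1)$ in expectation.

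In Step 3, the event $\theta\notin\mathcal C$ contributes at most $LH_r\exp(-2^r)\le2L$ by (8). If $\theta\in\mathcal C$, then $\mathcal S$ contains an optimal matching, so UCB1 has conditional expected regret $O(2^r)$. This regret is zero on $G_r$, so its expectation is $O(1)$.

A complete epoch therefore has expected regret at most $256\,\Phi\,2^r+O(r^4)$.

*Summation.* The finitely many epochs with small $r$ have bounded length. If epoch $r\ge2$ starts by iteration $T$, then $T\ge H_{r-1}$, and so $2^r\le2\log T$. There are $O(\log\log T)$ such indices, and their values $2^r$ sum to at most $4\log T$. Adding the bounds of these epochs proves the theorem. $\square$

### Proof of Theorem 4

We use the following result of Grolmusz (2000), in the form used by Efremenko (2012). There is $c_2>0$ such that, for every large $h$, one can find vectors $x_0,\dots,x_K$ and $y_0,\dots,y_K$ in $\mathbb Z_6^h$, with $K\ge\exp(c_2(\log h)^2/\log\log h)$, satisfying
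$$\langle x_k,y_k\rangle=0\qquad\text{and}\qquad\langle x_k,y_l\rangle\in\{1,3,4\}\quad\text{for }k\ne l.$$
We apply it in dimension $h-1$ and append a coordinate equal to 1 in each $x_k$ and to 0 in each $y_k$. Then $\langle x_k,z\rangle$ is uniform on $\mathbb Z_6$ when $z$ is uniform on $\mathbb Z_6^h$.

The players are the pairs $(p,z)\in\{0,1,2,3\}\times\mathbb Z_6^h$. The matching $a_l$ consists of the games
$$e_{l,z}=\{(p,\,z+p\,y_l):0\le p\le3\},\qquad z\in\mathbb Z_6^h.$$
Let $\omega=\exp(\mathrm i\pi/3)$ and
$$P(\xi)=(\xi-\omega)(\xi-\omega^3)(\xi-\omega^4)=\xi^3+\xi^2-\omega^2\xi-\omega^2.$$
The coefficient $P_p$ of $\xi^p$ has modulus 1, and $|P(1)|=2\sqrt3$. For $k\in[K]$, define
$$v^k(p,z)=\frac2{\sqrt3}\operatorname{Im}\left(\frac{P_p}{P(1)}\,\omega^{\langle x_k,z\rangle}\right)\in[-1,1].$$
Summing over a game gives
$$v^k(e_{l,z})=\frac2{\sqrt3}\operatorname{Im}\left(\omega^{\langle x_k,z\rangle}\,\frac{P(\omega^{\langle x_k,y_l\rangle})}{P(1)}\right).$$
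This vanishes for $l\ne k$. For $l=k$, it equals $\frac2{\sqrt3}\sin(\frac\pi3\langle x_k,z\rangle)$, which lies in $\{-1,0,1\}$ and is nonzero for two thirds of the games.

Lemma 1 gives a system with $64\cdot6^h$ games and an $8^{-4}$-critical vector. Take the largest $h$ with $64\cdot6^h\le L$ and pad, which multiplies the size by at most 6. Since $h=\Theta(\log L)$, we may discard matchings so that
$$K=\left\lfloor\exp\left(c_3\frac{(\log\log L)^2}{\log\log\log L}\right)\right\rfloor$$
for an absolute constant $c_3>0$. As $K=o(L)$, Lemma 6 with $\mathcal A=\{a_0,\dots,a_K\}$ and $\gamma=L$ covers every $\Delta\le1/4$ for large $L$. The factor $c_1$ is absorbed by taking $c<c_3$. $\square$

## 7. Conclusion

The linear regret of Rodet and Gaudel (2022) depends on the freedom to exchange players, and does not follow from the rank-1 structure alone. Over arbitrary admissible sets, the optimal worst-case coefficient of $\log T$ is $\Theta(\frac{L\log L}\Delta+L^2)$. One budget constraint already forces the first term at small gaps, and a compatibility graph forces the second. With four players per game, the factor multiplying $L/\Delta$ exceeds every power of $\log L$.

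Two questions remain open. For graph sets, our bounds leave the worst case between $\frac L\Delta+L^2$ and $\frac{L\log L}\Delta+L^2$. We also do not know whether the upper bound can be reached on graph sets in polynomial time.
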